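# Optimal Reconstruction of a Preference Matrix from One Round of Sampled Rows and Columns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Drineas, Kerenidis and Raghavan showed how to reconstruct a hidden preference matrix $A$ from $O(k/\epsilon)$ rows and $O(k/\epsilon^2)$ columns, all drawn in advance according to their squared lengths. Their squared error exceeds that of the best rank $k$ approximation by at most $\epsilon\|A\|_F^2$. We reduce the number of columns to $O((k/\epsilon)\ln(e+\theta/\epsilon))$, where $\theta\le1$ is the fraction of $\|A\|_F^2$ missed by the best rank $k$ approximation. We need no spectral gap, incoherence or knowledge of $\theta$. For every $k\ge2$ and every $\theta$ we prove a matching lower bound, logarithm included. This determines the error of rank $k$ reconstruction in this model up to an absolute constant.

## 1. INTRODUCTION

Suppose that the utilities of $m$ users for $n$ products form an unknown $m\times n$ matrix $A$. A vendor runs a single survey, in which a few users rate every product and every user rates a few products. From these rows and columns the vendor must estimate the rest of $A$. We ask how large the survey must be if the estimate is to compete with $A_k$, the best rank $k$ approximation available to someone who sees all of $A$.

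Drineas, Kerenidis and Raghavan [6] reduced competitive recommendation to this question. In their model, $r$ rows and $c$ columns are drawn independently from distributions satisfying

$$p_i\ge\alpha\,\frac{|A_{(i)}|^2}{\|A\|_F^2},\qquad q_j\ge\beta\,\frac{|A^{(j)}|^2}{\|A\|_F^2}.\tag{1}$$

Here $A_{(i)}$ is row $i$, $A^{(j)}$ is column $j$, and $0<\alpha,\beta\le1$. Define the *excess* of an estimate $\hat A$ and the *tail* of $A$ by

$$\mathrm{exc}(\hat A)=\frac{\|A-\hat A\|_F^2-\|A-A_k\|_F^2}{\|A\|_F^2},\qquad \theta(A)=\frac{\|A-A_k\|_F^2}{\|A\|_F^2}.$$

The main theorem of [6] gives an estimate of rank at most $k$ with

$$E\,\mathrm{exc}(\hat A)\le\frac{k}{\alpha r}+\sqrt{\frac{k}{\beta c}}.\tag{2}$$

### 1.1 Prior theoretical work

Frieze, Kannan and Vempala [8] proved that the span of $O(k/\epsilon)$ sampled rows *contains* the rows of a rank $k$ matrix of excess $\epsilon$. That matrix is defined using all of $A$. The algorithms of [5, 6] instead use the top singular vectors of the sample, and need $O(k/\epsilon^2)$ samples. The same bound appears in the recent work of Bhattacharjee *et al.* [2]. It corresponds to the slow, gap-free rate of principal component analysis [13].

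This loss is unavoidable when the subspace is computed from one side of the matrix. Suppose each user likes exactly one of two products, in proportions $1/2\pm2\epsilon$. A direction of excess at most $\epsilon$ identifies the majority, and this takes $\Omega(1/\epsilon^2)$ sampled users.

Indyk *et al.* [10] report an algorithm for distance matrices that reads $O(k/\epsilon)$ rows and then $O(k/\epsilon)$ adaptively chosen columns. Their Theorem 2.1, attributed to [8], computes a subspace from $O(k/\epsilon)$ sampled rows of an arbitrary matrix. By the example above, that step cannot be carried out from those rows alone in general. Moreover, our Theorem 2 rules out $O(k/\epsilon)$ rows and columns in the model of [6].

Stronger guarantees are known under stronger access or assumptions. Relative-error CUR decompositions [3, 7] read the whole matrix. Quantum-inspired algorithms [4, 15] query a data structure that samples entries within chosen rows. Krishnamurthy and Singh [11] use adaptivity and incoherence. To our knowledge, the rate (2) has not been improved for arbitrary matrices when only the rows and columns drawn from (1) are seen.

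### 1.2 Our main results

Write $s=\min(\alpha r,\beta c)$ and $\bar s=\max(\alpha r,\beta c)$. Let $k\ge2$. We show that the best possible worst-case expected excess of a rank $k$ estimate, over matrices of all sizes with tail at most $\theta$, is

$$\Theta\left(\min\left\{1,\ \frac ks+\frac k{\bar s}\,\ln\Big(e+\frac{\theta\bar s}{k}\Big)\right\}\right),\tag{3}$$

with absolute constants.

The upper bound (Theorem 1, Section 4) also holds for $k=1$. It replaces the square root in (2) by a nearly linear term, and puts no logarithm on the other term. As in [6], the output is a rank $k$ CUR decomposition. The main idea is to let the sampled rows correct the column sample *before* the subspace is chosen.

The lower bound (Theorem 2, Section 5) holds for non-negative utilities. Its logarithm is present already for $k=2$. It differs from the coupon-collector logarithm for the spectral norm [14]: it arises because some of many poor directions look good in every sampled row and column.

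## 2. PRELIMINARIES

### 2.1 Singular value decompositions

We write $|x|$ for Euclidean length, $|X|_2$ for the spectral norm, $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$ and $z_+=\max(z,0)$. The symbol $\preceq$ is the positive semidefinite order. All projectors are orthogonal, and all constants in $O(\cdot)$ are absolute.

Let $A=\sum_i\sigma_iu_iv_i^T$ with $\sigma_1\ge\sigma_2\ge\cdots$, where $\sigma_i=0$ beyond the rank. The matrices $U$ and $V$ have columns $u_1,\dots,u_k$ and $v_1,\dots,v_k$. We put $G=AA^T$.

### 2.2 Eigenvalue sums

For symmetric $Z$ with eigenvalues $\lambda_1(Z)\ge\lambda_2(Z)\ge\cdots$, let

$$K(Z)=\sum_{i\le k}\lambda_i(Z)_+=\max\{\langle Q,Z\rangle:\ 0\preceq Q\preceq I,\ \mathrm{Tr}\,Q\le k\}.$$

This function is monotone under $\preceq$. Lidskii's theorem [1, Section III.4] gives, for symmetric $X,Y$ and any set $\mathcal I$ of at most $k$ indices,

$$\sum_{i\in\mathcal I}\big(\lambda_i(X)-\lambda_i(Y)\big)\le K(X-Y).\tag{4}$$

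We also use Tropp's corollary of Lieb's concavity theorem [16, Corollary 3.3]. If $H$ is fixed and $Y$ is random, both symmetric, then

$$E\,\mathrm{Tr}\exp(H+Y)\le\mathrm{Tr}\exp\big(H+\log Ee^Y\big).\tag{5}$$

## 3. THE MODEL AND A REDUCTION

### 3.1 Sampling in batches

The algorithm knows $p,q,\alpha,\beta$ and $\|A\|_F$, and sees only the sampled rows and columns with their indices. In the setting of [6] the rows have unit length, so $\|A\|_F^2=m$. Unlike the algorithm of [6], ours also consults $q_j$ for columns that were not drawn.

In Sections 3 and 4 we scale so that $\|A\|_F=1$, and set

$$\theta=\theta(A),\qquad\rho=\frac1{\alpha r},\qquad\kappa=\frac1{\beta c},\qquad b_j=\frac{q_j}\beta\ge|A^{(j)}|^2.$$

Rows and columns of probability zero vanish by (1). We delete them, and decrease $k$ to $\min(m,n)$ if necessary.

A *column batch* consists of $c$ independent draws from $q$. We represent it by $D=\mathrm{diag}(d_j)$, where $d_j$ is the number of draws of $j$ divided by $cq_j$. A *row batch* of $r$ draws from $p$ gives a diagonal matrix $S$ in the same way. Thus $ED=I$ and $ES=I$, and the algorithm knows $AD$ and $SA$.

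**LEMMA 1.** *For fixed matrices $X,Y$ of suitable sizes,*

$$E\|X(D-I)Y\|_F^2\le\kappa\sum_j\frac{|X^{(j)}|^2|Y_{(j)}|^2}{b_j},\qquad E\|X(S-I)Y\|_F^2\le\sum_i\frac{|X^{(i)}|^2|Y_{(i)}|^2}{rp_i}.$$

*In particular, $E\|A(D-I)Y\|_F^2\le\kappa\|Y\|_F^2$ and $E\|X(S-I)A\|_F^2\le\rho\|X\|_F^2$.*

**Proof:** The matrix $XDY$ is an average of $c$ independent copies of $X^{(j)}Y_{(j)}/q_j$, each with mean $XY$. Bound the variance by the second moment and use $cq_j=b_j/\kappa$. The argument for rows is the same. The last two bounds follow from (1). □

The next lemma is a variant of the dimension-free matrix Bernstein inequality. Its use of the function $e^z-1-z$ comes from Hsu, Kakade and Zhang [9]. The projector $\Gamma$ lets us leave $k$ directions out of the variance term inside the logarithm.

**LEMMA 2.** *Let $X_1,\dots,X_n$ be fixed symmetric $m\times m$ matrices, and let $\eta>0$ satisfy $\eta|X_j|_2\le b_j$ for all $j$. Let $\Gamma$ be a fixed projector of rank at most $k$. Put*

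$$Z=\sum_j(d_j-1)X_j-\eta\sum_j\frac{X_j^2}{b_j},\qquad \nu=\Big\langle I-\Gamma,\ \sum_j\frac{X_j^2}{b_j}\Big\rangle.$$

*Then*

$$E\,K(Z)\le\frac{k\kappa}\eta\,\ln\Big(4+\frac{2\eta^2\nu}{k\kappa}\Big).$$

**Proof:** Let $Y=\eta X_j/b_j$ with $j$ drawn from $q$. Then $Z'=\eta Z/\kappa$ is a sum of $c$ independent copies of $Y-EY-EY^2$. Since $|Y|_2\le1$,

$$\log Ee^Y\preceq Ee^Y-I\preceq EY+EY^2.$$

Applying (5) to each copy in turn gives $E\,\mathrm{Tr}(e^{Z'}-I)\le0$.

Let $\phi(z)=e^z-1-z$. For real $z$ and $w\in[0,1]$,

$$e^z-1\ge\phi(z_+)+\max(z,-1)\ge\phi(z_+)+wz-(1-w).$$

Apply this to each eigenvalue $z_i$ of $Z'$, taking $w=|(I-\Gamma)\psi_i|^2$, where the $\psi_i$ are corresponding orthonormal eigenvectors. Summing and taking expectations,

$$E\sum_i\phi\big((z_i)_+\big)\le k-E\langle I-\Gamma,Z'\rangle=k+\eta^2\nu/\kappa.$$

Since $\phi$ is non-negative and convex, $\phi(EK(Z')/k)\le1+\eta^2\nu/(k\kappa)$. The inequality $\phi(z)\ge e^z/2-1$ finishes the proof. □

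### 3.2 Good reconstruction from a good subspace

For a projector $\Pi$ of rank at most $k$, define its *loss* as

$$\Delta(\Pi)=\|A_k\|_F^2-\|\Pi A\|_F^2\ge0.$$

It suffices to find a projector of small loss. The reduction below applies the second step of the algorithm of [6] once on each side.

**LEMMA 3.** *Let $\Pi$, $S$ and $D$ be independent. Let $Q$ project onto the row space of $\Pi SA$, and let $\hat A=ADQ$. Then*

$$E\,\mathrm{exc}(\hat A)\le E\Delta(\Pi)+k\rho+k\kappa.$$

*Moreover $\hat A=CWR$, where $C$ and $R$ consist of sampled columns and rows and $\mathrm{rank}\,W\le k$.*

**Proof:** Since $AQ$ is the best approximation to $A$ with rows in the range of $Q$,

$$\|A-AQ\|_F^2\le\|A-\Pi SA\|_F^2=\theta+\Delta(\Pi)+\|\Pi(S-I)A\|_F^2.$$

Also $\|A-\hat A\|_F^2=\|A-AQ\|_F^2+\|A(D-I)Q\|_F^2$. Both projectors have rank at most $k$, so Lemma 1 gives the bound. The columns of $\hat A$ lie in the column span of $C$, and its rows lie in the row span of $R$. We may therefore take $W=C^+\hat AR^+$, using pseudoinverses. □

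## 4. RECONSTRUCTING A FROM SAMPLES

The algorithm of [6] estimates $G$ by $ADA^T$. The error of this estimate is of order $c^{-1/2}$, and it produces the square root in (2). Suppose the sampled rows give us a rough prediction $B$ of the matrix. We know $B$ completely, so we know the error $BDB^T-BB^T$ that the column batch makes on it, and we can subtract that error. This is the classical method of control variates. What remains is roughly a product of a row error and a column error.

The prediction may be poor in some directions, and an eigenvector computation could select exactly those. We therefore penalize each direction by its observed prediction error, in the spirit of sample variance penalization [12]. The penalty controls all directions at once. Its cost has to be estimated only on one comparison subspace, where second moments suffice. This is why the rows need no logarithm.

**Input:** Two row batches $S_1,S_2$ and three column batches $D_1,D_2,D_3$, all independent.

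**Output:** A matrix $\hat A$ of rank at most $k$.

**The algorithm:**

1. Let $\hat G=AD_1A^T$, with eigenvalues $\hat\sigma_1^2\ge\hat\sigma_2^2\ge\cdots$. Put $\mu=\max(\hat\sigma_k^2/4,\kappa)$. Let $P$ project onto the eigenvectors of $\hat G$ with eigenvalue greater than $\mu$.

2. Let $\tilde B=PS_1A$. Call column $j$ *rejected* if $|\tilde B^{(j)}|^2>4b_j$, and *accepted* otherwise. Obtain $B$ from $\tilde B$ by setting the rejected columns to zero.

3. Define
$$a_j=PA^{(j)},\qquad h_j=\frac14\min\Big\{1,\frac{|a_j-\tilde B^{(j)}|^2}{b_j}\Big\},\qquad f_j=\begin{cases}a_j-\tilde B^{(j)}&j\text{ accepted,}\\0&j\text{ rejected.}\end{cases}$$
With $D_2=\mathrm{diag}(d_j)$, form
$$M=BB^T+\sum_jd_j\Big[(1-h_j)a_ja_j^T-B^{(j)}B^{(j)T}-f_jf_j^T\Big].$$
Only sampled columns contribute to the sum, so $M$ can be computed.

4. Regard $M$ as an operator on the range of $P$. Let $\Pi$ project onto its top $\min(k,\mathrm{rank}\,P)$ eigenvectors.

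5. Return the matrix $\hat A$ of Lemma 3, built from $\Pi$, $S_2$ and $D_3$.

**THEOREM 1.** *For every real matrix $A\ne0$ and all distributions satisfying (1), the algorithm reads at most $2r$ rows and $3c$ columns. It returns a CUR decomposition $\hat A$ of rank at most $k$ with*

$$E\|A-\hat A\|_F^2\le\|A-A_k\|_F^2+O\left(\frac k{\alpha r}+\frac k{\beta c}\,\ln\Big(e+\frac{\theta(A)\,\beta c}k\Big)\right)\|A\|_F^2.$$

**Proof:** Put $\lambda=\kappa\ln(e+\theta/(k\kappa))\ge\kappa$. By Lemma 3, it is enough to prove $E\Delta(\Pi)=O(k\rho+k\lambda)$. The analysis uses three quantities determined by $D_1$:

$$\tau^2=\min(\sigma_k^2,2\hat\sigma_k^2),\qquad g=\sum_{i=k+1}^{2k}(\sigma_i^2-\tau^2)_+,\qquad\Delta_0=\|(I-P)A_k\|_F^2.$$

We first show that Step 1 loses little.

**LEMMA 4.** *We have $Eg=O(k\lambda)$, $E\Delta_0=O(k\lambda)$ and $E(\mathrm{rank}\,P-k)_+\le\theta/\kappa$.*

**Proof:** Apply Lemma 2 with $\eta=1/2$ and $\Gamma=UU^T$, once to $X_j=A^{(j)}A^{(j)T}$ and once to the negatives of these matrices. In both cases $\sum_jX_j^2/b_j\preceq G$, so $\nu\le\theta$. Hence

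$$E\,K(\hat G-\tfrac32G)=O(k\lambda),\qquad E\,K(G-2\hat G)=O(k\lambda).\tag{6}$$

For $i>k$ we have $(\sigma_i^2-\tau^2)_+\le(\sigma_i^2-2\hat\sigma_i^2)_+$. Thus $g\le K(G-2\hat G)$ by (4), which proves the first claim.

Next, $\Delta_0=\sum_{i\le k}\sigma_i^2|(I-P)u_i|^2$. Every index $i\le k$ falls in at least one of three classes.

- Indices with $\sigma_i^2\le2\kappa$ contribute at most $2k\kappa$.
- Indices with $\sigma_i^2\le\hat\sigma_k^2/2$ satisfy $\sigma_i^2\le2(\hat\sigma_i^2-\frac32\sigma_i^2)$. By (4), they contribute at most $2K(\hat G-\frac32G)$.
- For indices with $\sigma_i^2>2\mu$, use the identity
$$(\sigma_i^2I-\hat G)(I-P)u_i=-\sigma_i(I-P)A(D_1-I)v_i.$$
On the range of $I-P$ we have $\hat G\preceq\mu I$, so the left side has length at least $\frac12\sigma_i^2|(I-P)u_i|$. These indices therefore contribute at most $4\|A(D_1-I)V\|_F^2$, whose expectation is at most $4k\kappa$.

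Together with (6), this proves the second claim. Finally,

$$\kappa(\mathrm{rank}\,P-k)_+\le\sum_{i>k}\hat\sigma_i^2\le\langle I-UU^T,\hat G\rangle,$$

and the right side has expectation $\theta$. □

We now fix the comparison subspace. Let $\Pi_0\preceq P$ be a projector of rank $\min(k,\mathrm{rank}\,P)$ whose range contains the range of $PA_k$. We choose it as a function of $D_1$ alone. Then $\|\Pi_0A_k\|_F^2=\|A_k\|_F^2-\Delta_0$. The row spaces of $A_k$ and $A-A_k$ are orthogonal, and $\|\Pi_0A\|_F\le\|A_k\|_F$. It follows that

$$\Delta(\Pi_0)\le\Delta_0,\qquad\|\Pi_0(A-A_k)\|_F^2\le\Delta_0.\tag{7}$$

Put $J=\Pi-\Pi_0$. Step 4 guarantees $\langle J,M\rangle\ge0$, and therefore

$$\Delta(\Pi)=\Delta(\Pi_0)-\langle J,PGP\rangle\le\Delta_0+\langle J,M-PGP\rangle.\tag{8}$$

The next lemma contains all that we need about $S_1$. Let $F$ have columns $f_j$, and let $\xi=\tau^2\sum_jh_j|V_{(j)}|^2$.

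**LEMMA 5.** *We have $E\|\Pi_0F\|_F^2\le k\rho$, $\ E\|(I-\Pi_0)F\|_F^2\le\rho\theta/\kappa$ and $E\xi\le2k\rho$.*

**Proof:** The matrix $F$ is $-P(S_1-I)A$ with some columns set to zero. The projector $(I-\Pi_0)P$ has rank $(\mathrm{rank}\,P-k)_+$. So the first two claims follow from Lemma 1, applied conditionally on $D_1$, and from Lemma 4.

For the third, $\tau^2\le8\mu$ and $\mu P\preceq\hat G$ give $\tau^2|P^{(i)}|^2=\tau^2P_{ii}\le8\hat G_{ii}$. Also $E\hat G_{ii}=|A_{(i)}|^2$. By Lemma 1,

$$E\big[\tau^2|P(S_1-I)A^{(j)}|^2\big]\le8\sum_i\frac{|A_{(i)}|^2A_{ij}^2}{rp_i}\le8\rho b_j.$$

Thus $E[\tau^2h_j]\le2\rho$. Since $\sum_j|V_{(j)}|^2=k$, the claim follows. □

To bound the right side of (8), we cut the top $k$ singular values at height $\tau$. Write $A=L+H$, where

$$H=\sum_{i\le k}(\sigma_i-\tau)u_iv_i^T,\qquad L=\tau UV^T+(A-A_k).$$

Let $x_j=PL^{(j)}$ and $y_j=PH^{(j)}$, so that $a_j=x_j+y_j$. Both $L$ and $H$ arise from $A$ by decreasing singular values. Hence $|x_j|^2\le b_j$ and $|y_j|^2\le b_j$. The columns of $H$ and of $\tau UV^T$ lie in the range of $A_k$, so

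$$\Pi_0y_j=y_j,\qquad(I-\Pi_0)x_j=(I-\Pi_0)P(A-A_k)^{(j)}.\tag{9}$$

Errors involving $H$ will be charged to the quantity

$$z=\|(I-\Pi)PH\|_F^2=\|JPH\|_F^2,$$

which is in turn controlled by the loss. The following calculation is a form of [13, Lemma 2.6].

**LEMMA 6.** $z\le\Delta(\Pi)+g$.

**Proof:** Let $w_i=|\Pi u_i|^2$. Then $0\le w_i\le1$ and $\sum_iw_i\le k$, so

$$\Delta(\Pi)=\sum_{i\le k}\sigma_i^2(1-w_i)-\sum_{i>k}\sigma_i^2w_i\ \ge\ \sum_{i\le k}(\sigma_i^2-\tau^2)(1-w_i)-\sum_{i>k}(\sigma_i^2-\tau^2)w_i.$$

On the right, the second sum is at most $g$. The first sum is at least $\|(I-\Pi)H\|_F^2$, because $\sigma_i^2-\tau^2\ge(\sigma_i-\tau)^2$ for $i\le k$. This is at least $z$, since $(I-\Pi)P=P(I-\Pi)$. □

Let $\chi_j$ be $1$ if $j$ is rejected and $0$ otherwise, and put

$$\omega_j=(d_j-1)(\chi_j-h_j)-h_j.$$

For accepted and rejected columns alike,

$$a_ja_j^T-B^{(j)}B^{(j)T}=\chi_ja_ja_j^T+a_jf_j^T+f_ja_j^T-f_jf_j^T.$$

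Substituting this into the definition of $M$ gives

$$M-PGP=\sum_j\Big[\omega_ja_ja_j^T+(d_j-1)(a_jf_j^T+f_ja_j^T)-(2d_j-1)f_jf_j^T\Big].$$

Expanding $a_j=x_j+y_j$, we obtain $M-PGP=M_1+M_2+M_3+M_3^T$, where

$$\begin{aligned}
M_1&=\sum_j\Big[\omega_jx_jx_j^T+(d_j-1)(x_jf_j^T+f_jx_j^T)-(2d_j-1)f_jf_j^T\Big],\\
M_2&=\sum_j\omega_jy_jy_j^T,\\
M_3&=\sum_j\big(\omega_jx_j+(d_j-1)f_j\big)y_j^T.
\end{aligned}$$

A rejected column has $|a_j-\tilde B^{(j)}|>\sqrt{b_j}$, and hence $h_j=1/4$. An accepted column has $|f_j|\le3\sqrt{b_j}$. Consequently, for every $j$,

$$|f_j|\le6\sqrt{h_jb_j}\le3\sqrt{b_j},\qquad|\chi_j-h_j|\le2\sqrt{h_j}\le1.\tag{10}$$

We bound the three terms separately. In doing so we apply Lemmas 1 and 2 to $D_2$ conditionally on $D_1$ and $S_1$. This conditioning fixes $x_j,y_j,f_j,h_j,\chi_j$ and $\Pi_0$.

**LEMMA 7.** $E\langle J,M_1\rangle=O(k\rho+k\lambda)$.

**Proof:** We have $M_1=\sum_j(d_j-1)X_j-N$, where

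$$X_j=(\chi_j-h_j)x_jx_j^T+x_jf_j^T+f_jx_j^T-2f_jf_j^T,\qquad N=\sum_j\big(h_jx_jx_j^T+f_jf_j^T\big).$$

For any vector $w$, (10) gives

$$|X_jw|\le8\sqrt{h_jb_j}\,|x_j^Tw|+7\sqrt{b_j}\,|f_j^Tw|.$$

By Cauchy–Schwarz, $X_j^2\preceq113\,b_j(h_jx_jx_j^T+f_jf_j^T)$. In particular $|X_j|_2\le113\,b_j$ and $\sum_jX_j^2/b_j\preceq113N$.

Apply Lemma 2 with $\eta=1/113$ and $\Gamma=\Pi_0$. Its matrix $Z$ satisfies $M_1\preceq Z$. By (9) and Lemma 5,

$$E\nu\le113\,E\langle I-\Pi_0,N\rangle\le113\,\theta\,(1+\rho/\kappa).$$

Concavity of the logarithm now gives

$$E\langle\Pi,M_1\rangle\le113k\kappa\ln\Big(4+\frac\theta{k\kappa}\Big(1+\frac\rho\kappa\Big)\Big)\le113k\kappa\Big[\ln\Big(4+\frac\theta{k\kappa}\Big)+\frac\rho\kappa\Big]=O(k\lambda+k\rho).$$

Since $\Pi_0$ does not depend on $D_2$, we have $-E\langle\Pi_0,M_1\rangle=E\langle\Pi_0,N\rangle$. Moreover,

$$|\Pi_0x_j|^2\le2\tau^2|V_{(j)}|^2+2|\Pi_0(A-A_k)^{(j)}|^2.$$

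With (7) and $h_j\le1/4$, this yields

$$\langle\Pi_0,N\rangle\le2\xi+\Delta_0/2+\|\Pi_0F\|_F^2.$$

Lemmas 4 and 5 bound the expectation of the right side by $O(k\rho+k\lambda)$. □

**LEMMA 8.** $E\langle J,M_2\rangle\le\frac12Ez+O(k\kappa)$.

**Proof:** Let $Q=\Pi_0(I-\Pi)\Pi_0$. Then $0\preceq Q\preceq I$ and $\mathrm{Tr}\,Q\le k$. By (9), $y_j^TJy_j=-y_j^TQy_j$ and $\sum_jy_j^TQy_j=z$.

Put $X_j=(h_j-\chi_j)y_jy_j^T$, so that $|X_j|_2\le b_j$ and $X_j^2/b_j\preceq y_jy_j^T$. Let $Z$ be the matrix of Lemma 2 for $\eta=1/4$. Then

$$-M_2=\sum_j(d_j-1)X_j+\sum_jh_jy_jy_j^T\preceq Z+\frac12\sum_jy_jy_j^T.$$

Hence $\langle J,M_2\rangle=\langle Q,-M_2\rangle\le K(Z)+z/2$. With $\Gamma=\Pi_0$ we have $\nu=0$, so $EK(Z)\le4k\kappa\ln4$. □

**LEMMA 9.** $E\langle J,M_3+M_3^T\rangle\le\frac14Ez+O(k\rho+k\lambda)$.

**Proof:** Let $Y$ have columns $\omega_jx_j+(d_j-1)f_j$, so that $M_3=Y(PH)^T$. Since $H=HVV^T$,

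$$\langle J,M_3+M_3^T\rangle=2\langle JPHV,YV\rangle\le2\sqrt z\,\|YV\|_F\le z/4+4\|YV\|_F^2.$$

Let $\Lambda=\mathrm{diag}(h_j)$, and let $Y_0$ have columns $(\chi_j-h_j)x_j+f_j$. Then $Y=Y_0(D_2-I)-PL\Lambda$, and $|Y_0^{(j)}|^2\le16b_j$ by (10). The first summand has conditional mean zero, so Lemma 1 gives

$$E\|YV\|_F^2\le16k\kappa+E\|L\Lambda V\|_F^2.$$

The matrix $\Lambda VV^T\Lambda$ lies between $0$ and $I$ and has trace at most $k$. Also $K(L^TL-\tau^2I)=g$. Therefore

$$\|L\Lambda V\|_F^2=\tau^2\|\Lambda V\|_F^2+\langle\Lambda VV^T\Lambda,\ L^TL-\tau^2I\rangle\le\xi+g.$$

Lemmas 4 and 5 complete the proof. □

Insert Lemmas 7, 8 and 9 into (8), and then use Lemmas 4 and 6. We get

$$E\Delta(\Pi)\le\tfrac34Ez+O(k\rho+k\lambda)\le\tfrac34E\Delta(\Pi)+O(k\rho+k\lambda).$$

Since $0\le\Delta(\Pi)\le1$, we may rearrange, and Theorem 1 follows. □

For constant $\alpha$ and $\beta$, expected excess $\epsilon$ is thus achieved with

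$$O(k/\epsilon)\ \text{rows}\qquad\text{and}\qquad O\big((k/\epsilon)\ln(e+\theta/\epsilon)\big)\ \text{columns.}$$

The excess of a rank $k$ matrix is non-negative, so Markov's inequality gives the same bounds for any fixed success probability below one. Running the algorithm on $A^T$ moves the logarithm to the rows.

This proves the upper bound in (3). Given $r$ rows and $c$ columns in total, transpose if necessary so that $\beta c\ge\alpha r$, and divide the samples into batches. If there are too few samples to do so, or if the bound exceeds one, return the zero matrix.

For recommendations, [6, Lemma 1] bounds the fraction of badly served users by a multiple of $\|A-\hat A\|_F^2/\|A\|_F^2$, once the list length and tolerance are fixed. If $\theta\le\epsilon$, our algorithm is therefore, in their terminology, $(1-O(\epsilon))$-competitive for utility and $O(1/\epsilon)$-competitive for sampling. The bound (2) gives $O(1/\epsilon^2)$ for the latter.

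Finally, $P$ has rank at most $c$, and Steps 2–4 can be carried out in a basis of its range. Counting $O(d^3)$ operations for a $d\times d$ eigendecomposition, the algorithm produces $\hat A$ in factored form in $O((m+n)(r+c)^2)$ operations.

## 5. A MATCHING LOWER BOUND

The two terms of (3) have different causes. The first comes from small groups of users that the sample misses. The second comes from blocks that appear to have rank one in the sample but do not.

**THEOREM 2.** *Let $k\ge2$, $r,c\ge1$, $\alpha,\beta\in(0,1]$ and $\theta\in[0,1]$. Consider any randomized algorithm that knows $p,q,\alpha,\beta,\|A\|_F$, sees $r$ sampled rows and $c$ sampled columns, and returns a matrix $\hat A$ of rank at most $k$. There are a non-negative matrix $A$ with $\theta(A)\le\theta$, and distributions satisfying (1), for which*

$$E\,\mathrm{exc}(\hat A)=\Omega\left(\min\left\{1,\ \frac ks+\frac k{\bar s}\,\ln\Big(e+\frac{\theta\bar s}k\Big)\right\}\right).$$

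**Proof:** We construct random matrices whose rows have unit length and whose columns all have the same length. For such an $m\times n$ matrix take $p_i=\alpha/m$ and $q_j=\beta/n$. If $\alpha<1$ or $\beta<1$, append a zero row or column to receive the remaining probability. Then (1) holds, and the sampled indices are independent of $A$. It suffices to bound the excess on average over $A$, with the algorithm's coins fixed. Put $k'=k-1$.

**LEMMA 10.** *On some distribution of matrices of rank at most $k$, every algorithm has expected excess $\Omega(\min\{1,k/s\})$, whatever the rank of its output.*

**Proof:** Suppose $s=\alpha r$; otherwise transpose and rescale the construction. Let $T=\max(k',\lceil2s\rceil)$ and $n=4c$. The matrix has $T$ pairs of rows. For $\ell\le k'$, draw independent uniform vectors $\zeta_\ell\in\{\pm1\}^{2c}$, and let pair $\ell$ consist of the rows

$$\frac{\mathbf 1+(\zeta_\ell,-\zeta_\ell)}{\sqrt{2n}}\qquad\text{and}\qquad\frac{\mathbf 1-(\zeta_\ell,-\zeta_\ell)}{\sqrt{2n}}.$$

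All other rows equal $\mathbf 1/\sqrt n$. The rank is at most $k$, the rows have unit length, and each column has squared length $2T/n$.

Pair $\ell\le k'$ is missed by the row sample with probability at least $1-\alpha r/T\ge1/2$. In that case at least $c$ coordinates of $\zeta_\ell$ remain uniform given the observations. Each of them governs four entries of variance $1/(2n)$. So the conditional expected squared error on this pair is at least $1/2$. Since $\|A\|_F^2=2T$, the expected excess is at least $k'/(8T)$. □

**LEMMA 11.** *Suppose $u=\theta\bar s/k'\ge e$. On some distribution of matrices with tail at most $\theta$, every algorithm with output of rank at most $k$ has expected excess $\Omega((k/\bar s)\ln u)$.*

**Proof:** A *flat* block of order $N$ has all entries equal to $N^{-1/2}$. Its squared spectral norm is $N$. To make a *decoy*, choose a uniformly random half of the rows of a flat block and, independently, a uniformly random half of its columns. Replace their intersection by $1/\sqrt2$ times the identity. In both kinds of block, all rows and columns have unit length.

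All decoys of order $N$ have the same squared spectral norm, which we write as $\gamma N$. If the identity part is removed, the spectral norm is $\sqrt N/2$ times that of $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. Hence $\gamma\to(3+\sqrt5)/8\approx0.655$ as $N\to\infty$. Fix an even $N\ge4(r+c)$ large enough that $1/2\le\gamma\le2/3$. Set

$$T=\Big\lceil\frac{32\,\theta\bar s}{\ln u}\Big\rceil,\qquad\pi=\frac{k'}T\le\frac{\ln u}{32u},\qquad m=n=\Big\lceil\frac{2T}\theta\Big\rceil N.$$

The matrix $A$ is block diagonal. It has $T$ small blocks of order $N$, each independently flat with probability $\pi$ and a decoy otherwise. It also has one flat block of order $N'=m-TN\ge N$. Thus $\|A\|_F^2=m$ and $\theta(A)\le TN/m\le\theta$.

*What the optimum captures.* Let $X$ be the number of small flat blocks. Its mean is $k'$ and its variance is at most $k'$. So $E\min(k',X)=k'-\frac12E|X-k'|\ge k'/2$. Taking the top singular value of the large block and of the best $k'$ small blocks,

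$$E\|A_k\|_F^2\ge N'+k'\gamma N+(1-\gamma)Nk'/2.\tag{11}$$

*What the algorithm captures.* Let $\bar A$ be the conditional mean of $A$ given the observations. Since $\hat A$ has rank at most $k$, the conditional mean of $\|A\|_F^2-\|A-\hat A\|_F^2$ is

$$\|\bar A\|_F^2-\|\bar A-\hat A\|_F^2\le\|\bar A_k\|_F^2.$$

Let $w_\ell$ be the conditional probability that small block $\ell$ is flat. By convexity, block $\ell$ of $\bar A$ has squared spectral norm at most $(\gamma+(1-\gamma)w_\ell)N$ and squared Frobenius norm at most $N$. Its other squared singular values are therefore at most $N/2\le\gamma N$. If $W$ is the sum of the $k'$ largest $w_\ell$, it follows that

$$\|\bar A_k\|_F^2\le N'+k'\gamma N+(1-\gamma)NW.\tag{12}$$

*Bounding $W$.* Let $n_\ell$ be the number of row and column draws that land in block $\ell$. Then

$$En_\ell=\frac{(\alpha r+\beta c)N}{m}\le\frac{\theta\bar s}T\le\frac{\ln u}{32}.$$

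Call the block *crowded* if $n_\ell>(\ln u)/4$. By Markov's inequality, this has probability at most $1/8$.

A decoy gives the same observations as a flat block when the draws avoid its two chosen halves. Given the draws, this has probability at least $3^{-n_\ell}$, because $(N/2-i)/(N-i)\ge1/3$ for $i\le N/4$. By Bayes' rule and the independence of the blocks, a block that is not crowded has

$$w_\ell\le\frac{\pi\,3^{n_\ell}}{1-\pi}\le2\pi\sqrt u\le\frac{\ln u}{16\sqrt u}\le\frac18.$$

Being crowded depends only on the sampled indices, and given those indices $w_\ell$ has mean $\pi$. So the expected sum of $w_\ell$ over crowded blocks is at most $T\pi/8=k'/8$. Altogether, $EW\le k'/4$.

Comparing (11) with (12), the expected excess is at least

$$\frac{(1-\gamma)Nk'}{4m}\ge\frac{Nk'}{12m}.$$

Finally $m/N\le3T/\theta\le99\,\bar s/\ln u$, which proves the lemma. □

If $\theta\bar s/k'<e$, the second term in Theorem 2 is at most $2k/s$, and Lemma 10 suffices. Otherwise $\ln(e+\theta\bar s/k)\le2\ln u$, and we take the larger of the bounds in Lemmas 10 and 11. □

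Thus, for $\alpha=\beta=1$, $k\ge2$ and $\epsilon$ below an absolute constant, expected excess $\epsilon$ requires $\Omega(k/\epsilon)$ samples on each side. It also requires $\Omega((k/\epsilon)\ln(e+\theta/\epsilon))$ samples on at least one side. Theorem 1 attains both numbers simultaneously.

## 6. CONCLUSIONS AND OPEN PROBLEMS

For $k\ge2$, Theorems 1 and 2 determine the dimension-free error of rank $k$ reconstruction from one round of rows and columns, as a function of $k,r,c,\alpha,\beta$ and the tail. We have not optimized the constants, and for small samples (2) may be the better numerical bound.

A recommender is free to use an estimate of rank larger than $k$. Lemma 10 still applies to such estimates, but Lemma 11 does not. Can a larger rank remove the logarithm?

The decoys of Lemma 11 also exploit the fact that the survey cannot return to a promising block. It would be interesting to know how many rounds of row and column requests are needed before $O(k/\epsilon)$ of each suffice for every matrix.
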